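# How Many Solver Calls Does Soft Segmentation Need? Regret Limits for Contextual Decision-Weight Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft segmentation learns context-dependent objective weights from logged outputs and hands them to an existing solver. OTSS (Hu and Ahn, 2026) never consults that solver during training, while decision-focused methods consult it repeatedly. We determine how much regret a given number of solver calls can remove.

We use a realizable logistic model with zero baseline, uniform contexts in $[0,1]^p$, and $J$ Gaussian logged factors. The truth is a softmax blend of a fixed number $K\ge\lfloor p/2\rfloor+3$ of bounded experts. The solver optimizes over an unknown library of at most $N$ decisions in the unit ball. Let $\Gamma=\max\{1,\sqrt J/\log N\}$. For $n\ge J^{3/2}$ observations, $J^{4p}\le N\le 2^J$, and an at least polylogarithmic budget of $Q$ adaptive calls, the minimax regret is
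$$
\sqrt{\frac{\log N}{n}}\;\max\Big\{1,\Big(\frac{\Gamma^{p-1}}{Q}\Big)^{1/(2p)}\Big\}
$$
up to powers of $\log n$.

With no calls the second factor is $\Gamma^{p/(2p+2)}$, and with an oracle gate it is $1$. Replacing the oracle gate therefore costs about $\Gamma^{p-1}$ solver calls. The lower bounds hold for every learner and use no computational assumption.

## 1 Introduction

A decision system often has a solver in place before it has a good objective. The solver accepts a weight vector and returns a best feasible decision, and this may be the only practical access to the feasible set. Anyone who learns the weights must decide *how often to call the solver while learning*.

We ask this question for the soft-segmentation model of Hu and Ahn (2026). A context $x$ has weights
$$
w^\star(x)=\sum_{k=1}^K\alpha_k^\star(x)\beta_k^\star\in\mathbb R^J,
$$
and a decision with factor vector $z$ is worth $w^\star(x)^\top z$. Their method, OTSS, fits the gate $\alpha$ and the experts $\beta_k$ to logged binary outputs. For fixed $K$ and a fixed number of other parameters, they obtain squared weight error $O(J/n)$ with an oracle gate. They obtain the same order with a learned gate near a regular truth. Without a margin condition, their transfer bound turns this into regret $O(\sqrt{J/n})$.

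In worst-case regret the two cases differ. Take $N$ and $n$ polynomial in $J$, and ignore logarithms. In the model of the abstract, an oracle gate allows regret $n^{-1/2}$. If the gate is learned from the log alone, the best possible regret is $J^{p/(4p+4)}n^{-1/2}$. With $J^\gamma$ solver calls, $\gamma>0$, it is
$$
J^{(p-1-2\gamma)_+/(4p)}\,n^{-1/2}.
$$
For each fixed $\gamma$, both exponents of $J$ tend to $1/4$ as $p$ grows. Once the context dimension is large, a fixed polynomial budget recovers only a small part of the loss.

The reason is that a segment can matter to the solver while being invisible in the log. Among $J$ factors, a signal below $J^{1/4}/\sqrt n$ cannot be detected without knowing its direction. The solver can reveal that direction by returning the decision the segment prefers. It does so only for a query that already correlates with the segment, and one query can test only about $\Gamma$ candidate segments.

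The closest work compares plug-in and decision-focused learning. Hu, Kallus and Mao (2022) and Elmachtoub et al. (2023) give advantages for plug-in methods in well-specified models of fixed complexity. Gupta and Rusmevichientong (2021) show that using the optimization problem can help when many coefficients are poorly estimated. For predictors that serve many decision makers, there are sample lower bounds for testing decision calibration (Tang et al., 2025) and for omniprediction (arXiv:2612.32399). Recent minimax results for mixtures of experts concern squared error (Ghosh et al., 2026). Solver calls are a central cost of decision-focused training (Elmachtoub and Grigas, 2022; Vlastelica et al., 2020; Mulamba et al., 2021), and Hazan and Koren (2016) prove oracle lower bounds for adversarial online learning. We know of no earlier matching bounds between solver calls and statistical regret in a realizable contextual model. Under the assumptions of Section 2, we contribute the following:

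- We prove a regret floor for every learner with $Q$ adaptive solver calls. For $p\ge3$, a weaker polynomial floor remains when calls are also allowed at decision time.
- We construct a learner that attains the training-budget floor up to logarithms, for $Q=0$ and for all $Q$ above a polylogarithmic threshold.
- We conclude that, up to logarithms, $\Gamma^{p-1}$ calls are necessary and sufficient to match an oracle gate.

## 2 Problem Setup

### 2.1 Logged supervision and solver access

The log consists of $n$ independent triples $(X_i,Z_i,Y_i)$. The context $X$ is uniform on $[0,1]^p$, the logged factor vector $Z\sim\mathcal N(0,I_J)$ is independent of $X$, and
$$
\Pr(Y=1\mid X,Z)=\sigma\big(w^\star(X)^\top Z\big),\qquad \sigma(t)=1/(1+e^{-t}).
$$
The truth lies in the soft class
$$
\mathcal W_K=\Big\{\textstyle\sum_{k\le K}\alpha_k\beta_k:\ \alpha_k=e^{\eta_k}/\sum_l e^{\eta_l},\ \ \eta_k\text{ affine in }x,\ \ \|\beta_k\|\le1\Big\}.
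$$

A *library* $\mathcal D$ is a list of at most $N$ vectors in the unit ball of $\mathbb R^J$. A *solver call* at $u\in\mathbb R^J$ returns $z_{\mathcal D}(u)$, the first maximizer of $u^\top z$ in the list. The unit radius is a normalization, since rescaling the library rescales all regrets equally.

**Standing assumptions.** The integers $p\ge1$ and $K\ge\lfloor p/2\rfloor+3$ are fixed, and
$$
J\ge2,\qquad n\ge J^{3/2},\qquad J^{4p}\le N\le2^J .
$$
Put $\ell=\log N$ and $\Gamma=\max\{1,\sqrt J/\ell\}$. Positive constants $c,C$ depend only on $K,p$, and $L$ denotes a factor $C(\log n)^C$. All three may change from line to line. The norm $\|\cdot\|$ is Euclidean, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are function norms on the cube.

### 2.2 Learner classes and target criterion

A *$Q$-call learner* sees the log, makes at most $Q$ adaptive solver calls, and returns a measurable weight map $\hat w$. It may randomize, use unlimited computation, and leave $\mathcal W_K$. Its regret is
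$$
\operatorname{Reg}(\hat w)=\int\Big[\max_{z\in\mathcal D}w^\star(x)^\top z-w^\star(x)^\top z_{\mathcal D}(\hat w(x))\Big]dx .
$$
We study
$$
\mathfrak R(Q)=\inf_{Q\text{-call learners}}\ \sup_{w^\star\in\mathcal W_K,\ \mathcal D}\ \mathbb E\operatorname{Reg}(\hat w).
$$
OTSS is a $0$-call learner. We use two reference values. In $\mathfrak R_{\rm gate}$, the learner makes no calls but is told $\alpha^\star$. In $\mathfrak R_{\rm lib}$, it is told the whole library but not the gate.

## 3 Solver-Screened Segmentation

The learner builds a small linear space of context functions. It uses the solver to find decisions along which that space is still inadequate.

### 3.1 Gate spaces and pooled tests

Let $U=(2Y-1)Z$. Gaussian integration by parts gives
$$
m(x):=\mathbb E[U\mid X=x]=\mu(w^\star(x)),\qquad \mu(w)=\chi(\|w\|)\,w,
$$
where $\chi(r)=\frac12\mathbb E\operatorname{sech}^2(r\zeta/2)$ and $\zeta\sim\mathcal N(0,1)$. Since $\chi\in[3/8,1/2]$ on $[0,1]$, the maps $m$ and $w^\star$ induce the same decisions. For a function $k$ and a batch of $s$ observations,
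$$
\hat u(k)=\frac1s\sum_i k(X_i)U_i
$$
is unbiased for $\int km$.

Write $\Pi_V$ for orthogonal projection onto a space $V$ of scalar functions, applied coordinatewise. Lemma 4 assigns to each gate $\alpha$ a piecewise-polynomial space $V_\alpha$ of dimension at most $d\le L$. It also gives a set $\mathcal A$ of at most $n^C$ gates such that some $V_\alpha$, $\alpha\in\mathcal A$, approximates $m$.

The tests depend on an integer $1\le Q_0\le\lceil\Gamma^{p-1}\rceil$. Set $h=(\Gamma Q_0)^{-1/p}$ and $j_*=\lceil\log_2(2/h)\rceil$. For $1\le j\le j_*$, discretizing direction and offset gives a $2^{-j}$-net of halfspace indicators in $\|\cdot\|_1$, of size at most $C2^{jp}$. Let net $0$ contain only the zero function. A *link* is a member of net $j$ minus a nearest member of net $j-1$. The set $\Psi$ of links satisfies
$$
\max_{\psi\in\Psi}\|\psi\|_2^2\le1,\qquad \sum_{\psi\in\Psi}\|\psi\|_2^2\le Cj_*h^{1-p}.
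$$
Split $\Psi$ greedily into $Q_0$ groups. As $h^{1-p}/Q_0=\Gamma h$, each group has total squared norm at most $\Lambda^2:=1+Cj_*\Gamma h$.

### 3.2 Training and deployment

Let $T=\lceil6K\log(1+Kn)\rceil+1$ and $b=\lceil C\log n\rceil$, with $C$ large. Divide the log into $2bT+1$ batches of size $s=\lfloor n/(2bT+1)\rfloor$, and put $\delta=12\sqrt d/s$. Starting from $V=\{0\}$, run at most $T$ rounds.

1. **Screen.** On each of $b$ fresh batches and for each group, draw independent signs and form $k_0=\sum_{\psi\in\text{group}}\varepsilon_\psi\psi$. Call the solver at $\pm\hat u(k_0-\Pi_Vk_0)$. Let $\mathcal Z$ be the set of decisions returned in this round.

2. **Score.** The *probes* are the matrices $J^{-1/2}I_J$ and $zz^\top$ for $z\in\mathcal Z$. For $\alpha\in\mathcal A$, let $\kappa_\alpha$ be the projection kernel of $W_\alpha=(V+V_\alpha)\cap V^\perp$. For each probe $P$, let $\hat\Delta(P,\alpha)$ be the median, over $b$ fresh batches, of
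$$
\frac1{s(s-1)}\sum_{i\ne j}\kappa_\alpha(X_i,X_j)\,U_i^\top PU_j. \tag{1}
$$

3. **Update.** Stop if all scores are at most $4\delta$. Otherwise take a pair $(P,\alpha)$ with the largest score and replace $V$ by $V+V_\alpha$.

On the last batch, output $\hat w(x)=\hat u(F(x,\cdot))$, where $F$ is the kernel of $\Pi_V$. The procedure makes at most $2bTQ_0$ calls.

The **zero-call version** skips screening and takes $\mathcal Z=\emptyset$. It uses the operator $F=\Pi_V+\Pi_{\rm grid}(I-\Pi_V)$, where $\Pi_{\rm grid}$ averages over cubes of side $1/M$ and $M=\lceil\Gamma^{1/(p+1)}\rceil$. In other words, it corrects the soft fit on a fixed hard partition. The **oracle-gate version** uses $F=\Pi_{V_{\alpha^\star}}$.

## 4 Theory

Proposition 1 gives the lower bounds, and Corollary 1 extends them to calls made at decision time. Proposition 2 gives the upper bounds, and Theorem 1 combines the two sides. All statements use the standing assumptions. Proofs are in Appendix A.

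### 4.1 A limited solver budget leaves a regret floor

**Proposition 1 (Solver-budget floor).** *Each of $\mathfrak R(Q)$, $\mathfrak R_{\rm gate}$ and $\mathfrak R_{\rm lib}$ is at least $c\sqrt{\ell/n}$. Moreover,*
$$
\mathfrak R(0)\ge c\sqrt{\frac\ell n}\;\Gamma^{\frac p{2p+2}},\qquad
\mathfrak R(Q)\ge c\sqrt{\frac\ell n}\,\Big(\frac{\Gamma^{p-1}}Q\Big)^{\frac1{2p}}\quad(Q\ge1).
$$

The instance has one useful decision hidden among decoys. That decision is worthwhile only on a slab of contexts of width $h$, and there are about $h^{-p}$ candidate slabs. Each call tests about $\Gamma$ of them, so the decision stays hidden until $\Gamma Q$ reaches the order of $h^{-p}$. Missing it costs about $J^{1/4}\sqrt{h/n}$.

The obstruction persists if the system is freed from deploying a single weight vector.

**Corollary 1 (Decision-time calls).** *Let $p\ge3$. Suppose a policy sees the log and the new context, makes at most $Q\ge1$ solver calls in total, and selects one of the returned decisions. Its worst-case expected regret is at least*
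$$
c\sqrt{\ell/n}\;\big(\Gamma^{p-2}/Q\big)^{1/(2p-2)}.
$$

### 4.2 Pooled solver calls can replace an oracle gate

**Proposition 2 (Regret of solver screening).** *For every $w^\star\in\mathcal W_K$ and every library, the expected regret is at most*

1. *$L\sqrt{\ell/n}$ for the oracle-gate version;*
2. *$L\sqrt{\ell/n}\;\Gamma^{p/(2p+2)}$ for the zero-call version;*
3. *$L\sqrt{\ell/n}\,\big[1+(\Gamma^{p-1}/Q_0)^{1/(2p)}\big]$ for the full procedure, which makes at most $LQ_0$ calls.*

A residual that causes regret has a large integral over some halfspace, and hence against some link. A pooled call then returns a decision that exposes the residual. All residuals take values in the span of the $K$ experts, so only $O(K\log n)$ corrections are needed.

### 4.3 Finite-sample regret–query tradeoff

**Theorem 1 (Minimax regret under a solver budget).** *Under the standing assumptions, the following orders hold. Lower bounds hold up to constants, and upper bounds up to a factor $L$.*

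**A. Oracle gate or known library.** *Both $\mathfrak R_{\rm gate}$ and $\mathfrak R_{\rm lib}$ have order $\sqrt{\ell/n}$.*

**B. Learned gate, no calls.** *$\mathfrak R(0)$ has order $\sqrt{\ell/n}\;\Gamma^{p/(2p+2)}$.*

**C. Learned gate, $Q$ calls.** *For every $Q\ge C\log^2n$, $\mathfrak R(Q)$ has order*
$$
\sqrt{\frac\ell n}\;\max\Big\{1,\Big(\frac{\Gamma^{p-1}}Q\Big)^{1/(2p)}\Big\}.
$$

For a scalar context, polylogarithmically many calls remove the whole polynomial loss. Each further context dimension multiplies the necessary budget by $\Gamma$. For example, take $p\ge5$, $n=\lceil J^{3/2}\rceil$ and $N=J^{4p}$. Any method that makes polylogarithmically many calls per observation then remains polynomially worse than the oracle gate. At the other end, when $\log N\ge\sqrt J$, calls improve the minimax regret by at most a polylogarithmic factor.

## Appendix A Proofs and scope clarifications

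### A.1 Solver-budget floor proof

The scale $J^{1/4}/\sqrt n$ is the classical Gaussian detection boundary (Ingster and Suslina, 2003). Inequality (3) is a ridgelet frame bound (Candès, 1999), and Lemma 2 adapts the correlation count used for statistical queries (Blum et al., 1994). Comparing a run with one on an uninformative oracle is standard in oracle complexity.

**The term $\sqrt{\ell/n}$.** We use Assouad's argument. Let $k=\lfloor\log_2N\rfloor\le J$. In the first $k$ coordinates, take the library $\{\pm k^{-1/2}\}^k$ and the constant truth $n^{-1/2}\varepsilon$, with uniform signs $\varepsilon$. The library and gate are fixed and may be revealed.

Bernoulli laws whose logits differ by $t$ have KL divergence at most $t^2/8$. Flipping one sign therefore changes the law of the log by at most $1/2$ in KL, and by at most $1/2$ in total variation. Any decision rule gets each sign wrong with probability at least $1/4$, at cost $2/\sqrt{kn}$. Its regret is at least $\frac12\sqrt{k/n}$.

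This proves Proposition 1 when $\Gamma$ is bounded by a constant or $Q>\Gamma^{p-1}$. Assume from now on that $\Gamma$ is large and $Q\le\Gamma^{p-1}\le J^{(p-1)/2}$. The notation $o(1)$ refers to $\Gamma\to\infty$, uniformly in the other parameters. This limit forces $J,\ell\to\infty$.

**Parameters.** Put $q=J-1$. Take $h=\Gamma^{-1/(p+1)}$ if $Q=0$, and $h=(\Gamma Q)^{-1/p}$ otherwise. Then $Q\Gamma h^p\le1$ and
$$
\ell/\sqrt J=1/\Gamma\le h\le\Gamma^{-1/(p+1)},\qquad \ell\le q\le nh. \tag{2}
$$
Let $A^2=a^2\sqrt q/(nh)$, where $a\in(0,1)$ is a small constant chosen last. Until then, constants do not depend on $a$. Since $Ah\asymp a\sqrt{\ell/n}\,\sqrt{\Gamma h}$, it suffices to prove a regret bound of order $Ah$.

**The gate.** Let $r=\lfloor p/2\rfloor$. Let $\phi$ be a constant multiple of the derivative $\sigma^{(r+1)}$, scaled so that $\phi\ge8$ on a compact interval $I$ of positive length. The function $\phi$ is a polynomial of degree $r+2$ in $\sigma$. It is therefore a linear combination of the Bernstein polynomials
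$$
\binom{r+2}k\frac{e^{kt}}{(1+e^t)^{r+2}},\qquad 0\le k\le r+2.
$$
These form a softmax gate with $r+3\le K$ experts. Splitting an expert into copies gives exactly $K$.

Draw $\tau=(\omega,t)$ with independent components. The direction $\omega$ is uniform on the unit sphere of $\mathbb R^p$, and $t$ is uniform on $[-R,R]$ with $R=\sqrt p+\max_{y\in I}|y|$. On the cube, define
$$
f_\tau(x)=\phi\Big(\frac{\omega^\top x-t}h\Big),\qquad \mathcal C_\tau=\Big\{x:\frac{\omega^\top x-t}h\in I\Big\}.
$$
For fixed $\omega$, the density of $\omega^\top X$ is at most $\sqrt p$, and $\phi$ decays exponentially. Hence $|f_\tau|\le C$, $\|f_\tau\|_1\le Ch$ and $|\mathcal C_\tau|\le Ch$. The set $\{|f_\tau|>h/8\}$ has volume $O(h\log(1/h))$, which is at most $1/4$ for large $\Gamma$.

Since $\sigma'$ is a Schwartz function and $2r\ge p-1$, we have $|\hat\phi(y)|^2\le C|y|^{p-1}$. Extend $k\in L^2([0,1]^p)$ by zero. Plancherel's identity in $t$, followed by polar coordinates, gives
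$$
\mathbb E_\tau\langle k,f_\tau\rangle^2\le C\,\mathbb E_\omega\int|\hat k(y\omega)|^2h^2|\hat\phi(hy)|^2dy\le Ch^{p+1}\|k\|_2^2. \tag{3}
$$

Each $x$ belongs to $\mathcal C_\tau$ with probability $h|I|/(2R)$. Together with $|\mathcal C_\tau|\le Ch$, this gives a constant $c_1\in(0,1/8]$ such that every fixed set $G$ of volume at least $1/2$ satisfies
$$
\Pr_\tau\big(|G\cap\mathcal C_\tau|\ge2c_1h\big)\ge c_1. \tag{4}
$$

**The truth and the library.** Write $\mathbb R^J=\mathbb R\times\mathbb R^q$ and $N_0=\lfloor N/2\rfloor-1$. Draw $v,\theta_1,\dots,\theta_{N_0}$ independently from $\mathcal N(0,I_q/q)$, and set
$$
w^\star(x)=A\,(1,\ f_\tau(x)v).
$$
The library $\mathcal D_0$ lists $0$ first, followed by the decoys $(-h,\theta_j)$ and $(-1,\theta_j)$ for all $j$. The actual library $\mathcal D$ appends the hidden decision $z^\star=(-1,v)$ in last position.

Call the instance *regular* if $\frac12\le\|v\|^2\le4$, all $\|\theta_j\|\le2$, and all $|v^\top\theta_j|\le\frac14$. This fails with probability at most $CNe^{-cq}=o(1)$, because $\ell\le\sqrt J$. A regular instance has experts of norm at most $CA\le Ca$, so $w^\star\in\mathcal W_K$ for small $a$. Its library has radius at most $3$. We omit the rescaling by $1/3$, which only divides regret by $3$.

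Let $\mathbb P$ be the joint law of the instance, the log and the learner's random seed. We compare it with a law $\tilde{\mathbb P}$ under which the log carries no information about $\tau$. Under $\tilde{\mathbb P}$, draw $\tau$, the decoys and the seed as before, and draw the log from the constant truth $(A,0)$. Writing $Z_i=(Z_{i0},Z_i')$, put
$$
\xi_i=Y_i-\sigma(AZ_{i0}),\qquad S_\tau=\sum_i\xi_if_\tau(X_i)Z_i',\qquad v=\frac g{\sqrt q}+\frac{AS_\tau}q,
$$
with an independent $g\sim\mathcal N(0,I_q)$. Under this law the $\xi_i$ are centered and independent of all $(X_j,Z_j')$. Their variance $\nu=\mathbb E\sigma'(AZ_{10})$ lies in $[\frac14-\frac{A^2}{16},\frac14]$.

**Lemma 1 (Change of law).** *The total variation distance between $\tilde{\mathbb P}$ and $\mathbb P$ is at most $Ca^2$.*

*Proof.* Fix $\tau$ and drop it from the notation. Take as reference the law in which the log comes from $(A,0)$ and $v\sim\mathcal N(0,I_q/q)$ is independent of it. The log-density of $\tilde{\mathbb P}$ is $Av^\top S-A^2\|S\|^2/(2q)$. By Taylor's theorem and $\sigma'\le1/4$, the log-density of $\mathbb P$ is at least $Av^\top S-\frac18\sum_it_i^2$, where $t_i=Af(X_i)v^\top Z_i'$. Thus
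$$
\operatorname{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\frac n8\tilde{\mathbb E}t_1^2-\frac{A^2}{2q}\tilde{\mathbb E}\|S\|^2 .
$$
Cross terms in $S$ vanish because the $\xi_i$ are centered. Hence $\tilde{\mathbb E}\|S\|^2=nq\nu\|f\|_2^2$ and
$$
\tilde{\mathbb E}t_1^2=A^2\|f\|_2^2+\frac{A^4\nu}{q^2}\Big[q(q+2)\int f^4+(n-1)q\|f\|_2^4\Big].
$$
The terms in $A^2$ combine to $nA^2\|f\|_2^2(\frac18-\frac\nu2)\le CnA^4h$. By (2),
$$
\operatorname{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le C\big(nA^4h+n^2A^4h^2/q\big)\le Ca^4.
$$
Pinsker's inequality finishes the proof. ∎

All probabilities below refer to $\tilde{\mathbb P}$.

**Lemma 2 (One query tests few gates).** *Let $u'\in\mathbb R^q$ be a function of the log, the decoys and the seed. For $y\ge1$,*
$$
\Pr\big(v^\top u'>y\sqrt{\ell/q}\,\|u'\|\big)\le Ca^2\Gamma h^p/y^2+CJ^{-p/2}.
$$

*Proof.* We first compare the inner products of the $S_\tau$ with those of the $f_\tau$. Fix $\tau,\tau'$ and put
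$$
\Upsilon_{\tau\tau'}=\sum_i\xi_i^2f_\tau(X_i)f_{\tau'}(X_i),\qquad
E_{\tau\tau'}=S_\tau^\top S_{\tau'}-nq\nu\langle f_\tau,f_{\tau'}\rangle .
$$
The summands of $\Upsilon_{\tau\tau'}$ are bounded and have second moment at most $Ch$. By Bernstein's inequality and (2), $\Upsilon_{\tau\tau'}$ is within $C\sqrt{nh\ell}$ of its mean, except with probability $2/N$. The same holds for $\Upsilon_{\tau\tau}$ and $\Upsilon_{\tau'\tau'}$, which are then at most $Cnh$.

Given all $(X_i,\xi_i)$, the product $S_\tau^\top S_{\tau'}$ is a sum of $q$ independent products of two jointly Gaussian variables. Each has mean $\Upsilon_{\tau\tau'}$ and, on the event just described, subexponential norm at most $Cnh$. Apply Bernstein's inequality again and use $q\sqrt{nh\ell}\le nh\sqrt{q\ell}$. This gives
$$
\Pr\big(|E_{\tau\tau'}|>C_1nh\sqrt{q\ell}\big)\le8/N
$$
for a constant $C_1$. Also $\tilde{\mathbb E}E_{\tau\tau'}^2\le C(nq)^2$. Define a function of the log by
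$$
\Xi=\mathbb E_{\tau,\tau'}\big(|E_{\tau\tau'}|-C_1nh\sqrt{q\ell}\big)_+,
$$
with $\tau,\tau'$ independent. Cauchy–Schwarz gives $\tilde{\mathbb E}\Xi\le Cnq/\sqrt N$.

Now condition on the log, decoys and seed, which are independent of $(\tau,g)$. The event in the lemma is empty if $u'=0$, so normalize $\|u'\|=1$. The event requires
$$
g^\top u'>y\sqrt\ell/2\qquad\text{or}\qquad S_\tau^\top u'>\lambda,\quad\text{where }\lambda^2=\frac{y^2\ell\sqrt q\,nh}{4a^2}.
$$
The first has probability at most $N^{-1/8}\le J^{-p/2}$. Let $B$ be the set of $\tau$ satisfying the second, and let $\pi$ be its probability. By (3) and duality, $\|\mathbb E_\tau[\mathbf 1_Bf_\tau]\|_2^2\le Ch^{p+1}\pi$. Therefore
$$
\lambda^2\pi^2\le\|\mathbb E_\tau[\mathbf 1_BS_\tau]\|^2\le Cnqh^{p+1}\pi+C_1nh\sqrt{q\ell}\,\pi^2+\Xi .
$$
For $a^2\le1/(8C_1)$, the middle term is at most $\lambda^2\pi^2/2$. Solving the quadratic inequality gives
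$$
\pi\le Ca^2\Gamma h^p/y^2+\sqrt{2\Xi}/\lambda .
$$
Finally, $nq/\lambda^2\le4\Gamma/h\le4J$. The last term thus has expectation at most $C\sqrt J\,N^{-1/4}\le CJ^{-p/2}$. ∎

**Lemma 3 (Decoys survive adaptivity).** *Suppose a procedure produces $(u_0,u')$ from the log, the seed and at most $Q\le J^{(p-1)/2}$ calls to the solver of $\mathcal D_0$. For large $\Gamma$, except with probability $1/N$,*
$$
\max_j\theta_j^\top u'\ge\sqrt{\ell/q}\,\|u'\|.
$$

*Proof.* Fix the log and seed. Consider any sequence of at most $Q$ positions in $\mathcal D_0$, and feed the corresponding decisions to the procedure as answers. The resulting $u'$ depends on at most $Q$ of the $\theta_j$. Each remaining $\theta_j$ independently reaches the stated threshold with probability at least $\Pr(\zeta\ge\sqrt\ell)\ge c/\sqrt{N\ell}$.

The actual answers form one such sequence. A union bound gives failure probability at most $N^{Q+1}\exp(-c\sqrt{N/\ell})$. Since $Q\le N^{1/8}$, this is at most $1/N$ for large $N$. ∎

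**Proof of Proposition 1.** Run the learner on $\mathcal D_0$ and call its output $\hat w$. This run is independent of $(\tau,g)$.

*Training.* At a query $(u_0,u')$, the solver of $\mathcal D$ returns $z^\star$ only if it strictly beats every $(-1,\theta_j)$. This requires $v^\top u'>\max_j\theta_j^\top u'$. By Lemmas 2 and 3, the probability that this happens at any query of the run is at most
$$
Q\big(Ca^2\Gamma h^p+CJ^{-p/2}\big)\le Ca^2+o(1).
$$
Outside this event, the run on $\mathcal D$ receives the same answers and also outputs $\hat w$.

*Deployment.* Let $G=\{x:z_{\mathcal D_0}(\hat w(x))=0\}$. Let $G'\subset G$ be the part on which the solver of $\mathcal D$ returns $z^\star$. Fix $x$ and write $\hat w(x)=(u_0,u')$. If $x\in G$, comparison with the decoys $(-h,\theta_j)$ gives $hu_0\ge\max_j\theta_j^\top u'$. If $x\in G'$, then also $v^\top u'>u_0$.

Apply Lemma 3, then Lemma 2 with $y=1/h$, and integrate over $x$. By (2),
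$$
\tilde{\mathbb E}|G'|\le Ca^2\Gamma h^{p+2}+CJ^{-p/2}\le(Ca^2+o(1))\,h .
$$
So $|G'|\le c_1h$, except with probability $Ca^2+o(1)$.

*Regret.* On a regular instance there are two cases.

- Suppose $|G|<1/2$. Outside $G$, some decoy has a positive score, so a nonzero decision is deployed. Where $|f_\tau|\le h/8$, every nonzero decision has true value at most $-Ah+4A|f_\tau|\le-Ah/2$. Both conditions hold on a set of volume at least $1/4$. The regret is at least $Ah/8$.
- Suppose $|G|\ge1/2$. Since $G$ is independent of $\tau$, (4) gives $|G\cap\mathcal C_\tau|\ge2c_1h$ with conditional probability at least $c_1$. On $(G\setminus G')\cap\mathcal C_\tau$ the deployed decision is $0$, while $z^\star$ is worth $A(f_\tau\|v\|^2-1)\ge A$. If also $|G'|\le c_1h$, the regret is at least $c_1Ah$.

Thus, with probability at least $c_1-Ca^2-o(1)$, the instance is regular and the learner run on $\mathcal D$ has regret at least $c_1Ah$. Lemma 1 transfers this statement to $\mathbb P$. Choose $a$ small and then $\Gamma$ large, so that the probability is at least $c_1/2$. Some regular instance then has expected regret at least $c_1^2Ah/2$. ∎

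### A.2 Decision-time floor proof

By the first step of A.1, we may assume that $\Gamma$ is large and $Q\le\Gamma^{p-2}$. Use the same construction with $h=(\Gamma Q)^{-1/(p-1)}$. This choice satisfies (2), so Lemmas 1–3 apply.

For each fixed $x$, the training argument bounds the probability that $z^\star$ is ever returned by
$$
Q\big(Ca^2\Gamma h^p+CJ^{-p/2}\big)\le Ca^2h+C/J.
$$
The set of contexts where this happens has volume at most $c_1h$, except with probability $Ca^2+o(1)$. By (4), $|\mathcal C_\tau|\ge2c_1h$ with probability at least $c_1$.

On a regular instance and for $x\in\mathcal C_\tau$, the decision $z^\star$ is worth at least $A(f_\tau/2-1)$. Every other decision is worth at most $Af_\tau/4$, so the gap is at least $A$. Concluding as in A.1 gives regret at least $c\sqrt{\ell/n}\sqrt{\Gamma h}$, which is Corollary 1. ∎

### A.3 Approximation results and proofs

**Lemma 4 (Gate spaces).** *There are $D,d\le L$ with the following properties.*

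1. *Each gate $\alpha$ determines at most $C\log n$ hyperplanes. The space $V_\alpha$ of functions that are polynomials of degree at most $D$ on each resulting cell has dimension at most $d$. For all experts in the unit ball, $\mu(\sum_k\alpha_k\beta_k)$ is within $1/n$, almost everywhere, of a map with coordinates in $V_\alpha$.*
2. *There is a set $\mathcal A$ of at most $n^C$ gates such that, for every $w^\star\in\mathcal W_K$, some $\alpha\in\mathcal A$ satisfies $\|m-\Pi_{V_\alpha}m\|_2^2\le1/n$.*

*Proof.* Fix a large constant $C_0$. Cut the cube by the hyperplanes $\eta_k-\eta_l=j$ for integers $|j|\le\lceil C_0\log n\rceil$, omitting constant differences. An arrangement of $B$ hyperplanes has at most $(B+1)^p$ cells.

On each cell one score $\eta_{k_0}$ is maximal. Each $\eta_l-\eta_{k_0}$ is either below $-C_0\log n$ or confined to a unit interval in $(-\infty,0]$. Its exponential is therefore within $n^{-C_0}$ of zero or of a Taylor polynomial of degree $O(\log n)$. The sum of these exponentials lies in $[1,K]$. A geometric series of degree $O(\log n)$ approximates $1/y$ on $[1/2,K+1]$ to the same accuracy. Hence $\sum_k\alpha_k\beta_k$ is within $O(n^{-C_0})$ of a polynomial map of degree $O(\log^2n)$ on the cell.

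In the definition of $\chi$, discarding $|\zeta|>C\log n$ costs at most $n^{-C_0}$. What remains is even, and is analytic and bounded on the strip $|\operatorname{Im}r|\le c/\log n$. A function analytic and bounded by $B$ in the Bernstein ellipse of parameter $\varrho$ has a degree-$k$ approximation with error at most $2B\varrho^{-k}/(\varrho-1)$ (Trefethen, 2013, Theorem 8.2). So $\chi$ is within $O(n^{-C_0})$ of an even polynomial of degree $O(\log^2n)$ on $[-2,2]$.

An even polynomial in $\|w\|$ is a polynomial in $w$. Also, $\mu$ is $\frac12$-Lipschitz, because its Jacobian is $\frac12\mathbb E[ZZ^\top\operatorname{sech}^2(w^\top Z/2)]$. Composing the approximations proves part 1 with $D=O(\log^4n)$.

For part 2, write $\alpha_k=1/(1+\sum_{l\ne k}e^{t_l})$ with $t_l=\eta_l-\eta_k$. Since $|\partial\alpha_k/\partial t_l|\le\sigma'(t_l)$, two gates satisfy
$$
|\alpha_k-\alpha_k'|\le\sum_{l\ne k}|\sigma(t_l)-\sigma(t_l')|.
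$$
Sigmoids of affine functions form a bounded VC-subgraph class, so they have $L^2$ covering numbers at most $(C/\epsilon)^C$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). Take $\epsilon=1/(2K^2n)$. Classify gates by the net points nearest to their pairwise sigmoids, and keep one gate from each nonempty class. Replacing $\alpha^\star$ by its representative changes $m$ by at most $1/(2n)$ in $L^2$. Now apply part 1. ∎

**Lemma 5 (Piecewise polynomials).** *Let $g$ be a polynomial of degree at most $D\ge1$ on each of $B$ convex cells partitioning the cube. Then*
$$
\|g\|_1\le CBD^{2p}\sup_{\text{halfspaces }H}\Big|\int_Hg\Big|,\qquad
\|g-\Pi_{\rm grid}g\|_1\le\frac{CBD}{\sqrt M}\|g\|_2 .
$$

*Proof.* We use a ridge representation in the manner of Barron (1993). Fix a nonzero, smooth, radial function $\varphi\ge0$ supported in the unit ball $\mathbb B$. Fourier inversion in polar coordinates gives $\varphi(x)=\mathbb E_\omega\gamma(\omega^\top x)$, where $\hat\gamma(y)$ is a constant times $|y|^{p-1}\hat\varphi(ye_1)$.

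Since $\hat\gamma$ is integrable, $\gamma$ vanishes at infinity. Since $y\hat\gamma(y)$ and its derivative are square integrable, $(1+|t|)\gamma'(t)$ is square integrable, so $\gamma'\in L^1(\mathbb R)$. Thus
$$
\varphi(x)=\mathbb E_\omega\int\gamma'(t)\,\mathbf 1\{\omega^\top x\ge t\}\,dt .
$$
Extend $g$ by zero. It follows that $|\int g\tilde\varphi|\le C\sup_H|\int_Hg|$ whenever $\tilde\varphi$ is $\varphi$ composed with an invertible affine map.

Choose a cell $\mathcal K$ with $\int_{\mathcal K}|g|\ge\|g\|_1/B$. An affine change of variables scales both sides of the first claim equally. By John's theorem, we may therefore assume $\mathbb B\subset\overline{\mathcal K}\subset p\mathbb B$. Let the polynomial on this cell attain its largest absolute value $g_*$ at $x_0\in\overline{\mathcal K}$.

On a convex body of width at least $2$, Markov's inequality bounds its gradient by $2D^2g_*$ (Wilhelmsen, 1974). Put $t=1/(4(p+1)D^2)$. On the ball $(1-t)x_0+t\mathbb B\subset\overline{\mathcal K}$, the polynomial has constant sign and absolute value at least $g_*/2$. The copy $\tilde\varphi$ of $\varphi$ supported on this ball gives
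$$
\Big|\int g\tilde\varphi\Big|\ge ct^pg_*\ge cD^{-2p}\int_{\mathcal K}|g|.
$$
This proves the first claim.

For the second, let $g_\lambda$ be $g$ clipped to $[-\lambda,\lambda]$, so that $\|g-g_\lambda\|_1\le\|g\|_2^2/\lambda$. On almost every axis-parallel line, $g_\lambda$ has at most $BD$ monotone pieces and total variation at most $4\lambda BD$. The operator $\Pi_{\rm grid}$ is a product of $p$ one-coordinate averages, each an $L^1$ contraction. Hence
$$
\|g-\Pi_{\rm grid}g\|_1\le2\|g\|_2^2/\lambda+4p\lambda BD/M .
$$
Take $\lambda=\sqrt M\|g\|_2$. ∎

### A.4 Solver-screening and tradeoff proofs

Statistic (1) is a standard quadratic-functional estimator (Bickel and Ritov, 1988). Random-sign pooling comes from sketching (Charikar et al., 2002). The bound on the number of rounds is a volumetric argument like that of Jiang et al. (2017).

Regret never exceeds $2$, so we may assume that $n$ is large. Then $s\ge\max\{2,n/L\}$ and $1/n\le\delta\le L/n$.

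**Step 1: noise and bias.** Put $\|u\|_{\mathcal D}=\max_{z\in\mathcal D}|z^\top u|$. Optimality of the deployed decision and $\chi\ge3/8$ give
$$
\operatorname{Reg}(\hat w)\le6\int\|\hat w-m\|_{\mathcal D}.
$$
For independent signs $\varepsilon_i$, the vectors $\varepsilon_iU_i$ are standard Gaussian and independent of the contexts. Symmetrization and the Gaussian maximal inequality yield
$$
\mathbb E\Big\|\hat u(k)-\int km\Big\|_{\mathcal D}\le4\|k\|_2\sqrt{\ell/s}. \tag{5}
$$

Let $\mathcal E$ be the span of the true experts. Project $\mathcal D$ onto $\mathcal E$, and choose a basis of maximal volume for the span of the projections from among them. By Cramer's rule, every projection has coefficients in $[-1,1]$ in this basis. This is a barycentric spanner (Awerbuch and Kleinberg, 2008). Hence there are at most $K$ decisions $z_j$ with $\|u\|_{\mathcal D}\le\sum_j|z_j^\top u|$ for all $u\in\mathcal E$.

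The map $m-Fm$ takes values in $\mathcal E$, and the last batch is independent of $F$. Therefore
$$
\mathbb E[\operatorname{Reg}(\hat w)\mid F]\le24\|F\|_{\rm HS}\sqrt{\ell/s}+6K\max_{z\in\mathcal D}\|z^\top(m-Fm)\|_1, \tag{6}
$$
where $\|F\|_{\rm HS}$ is the Hilbert–Schmidt norm. With $F=\Pi_{V_{\alpha^\star}}$, Lemma 4 now proves part 1 of Proposition 2.

**Step 2: screening.** Condition on the past at the start of a round, and write $\rho_V=m-\Pi_Vm$. We claim that, except with probability $(3/4)^b$,
$$
\max_{\psi\in\Psi}\Big\|\int\psi\rho_V\Big\|_{\mathcal D}\le8\Lambda\max_{z\in\mathcal Z}\|z^\top\rho_V\|_2+64\Lambda\sqrt{\ell/s}. \tag{7}
$$
Let $\psi_*$ attain the maximum on the left, with value $\vartheta$. Consider its group in one repetition. The query $\hat u$ has conditional mean $\int k_0\rho_V$ given the signs.

Flipping the sign of $\psi_*$ and using the triangle inequality shows that $\|\int k_0\rho_V\|_{\mathcal D}\ge\vartheta$ with probability at least $1/2$. Also $\mathbb E\|k_0\|_2\le\Lambda$. By Markov's inequality and (5), each of the bounds
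$$
\|k_0\|_2\le8\Lambda,\qquad\Big\|\hat u-\int k_0\rho_V\Big\|_{\mathcal D}\le32\Lambda\sqrt{\ell/s}
$$
fails with probability at most $1/8$. All three events hold with probability at least $1/4$.

One of the two returned decisions satisfies $|z^\top\hat u|=\|\hat u\|_{\mathcal D}$. On the three events it obeys
$$
\vartheta-64\Lambda\sqrt{\ell/s}\le\Big|\int k_0\,z^\top\rho_V\Big|\le8\Lambda\|z^\top\rho_V\|_2 .
$$
The $b$ repetitions are independent, which proves (7).

**Step 3: scoring.** Condition also on the screening. Each probe is positive semidefinite with Frobenius norm at most $1$. Put $\Sigma_V=\int\rho_V\rho_V^\top$. Statistic (1) has mean
$$
\Delta(P,\alpha)=\int(\Pi_{W_\alpha}m)^\top P\,(\Pi_{W_\alpha}m)=\operatorname{tr}P(\Sigma_V-\Sigma_{V+V_\alpha}).
$$
Since $UU^\top=ZZ^\top$ is independent of $X$, Hoeffding's variance formula bounds its variance by
$$
\frac4s\|P\,\Pi_{W_\alpha}m\|_2^2+\frac4{s^2}\|P\|_{\rm F}^2\dim W_\alpha\le\frac{4\Delta}s+\frac{4d}{s^2}.
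$$
By Chebyshev's inequality, with probability at least $3/4$ its error is at most $4\sqrt{\Delta/s}+4\sqrt d/s\le\Delta/2+\delta$. The median therefore satisfies
$$
|\hat\Delta-\Delta|\le\Delta/2+\delta \tag{8}
$$
except with probability $e^{-b/8}$.

There are polynomially many probes and gates. With the constant in $b$ large enough, (7) and (8) hold throughout all rounds, except with probability $1/n$. That exception contributes at most $2/n$ to the regret, and we exclude it from now on.

**Step 4: termination.** Let $\hat\Delta_*$ be the largest score in a round. Enlarging $V$ decreases $\Sigma_V$ in the semidefinite order. The gate from Lemma 4(2) thus has $\Delta(P,\alpha)\ge\operatorname{tr}P\Sigma_V-\delta$ for every probe. By (8),
$$
\operatorname{tr}P\Sigma_V\le2\hat\Delta_*+3\delta\qquad\text{for every probe }P. \tag{9}
$$

Suppose $\hat\Delta_*>4\delta$. Let $P$ be the selected probe and $V'$ the updated space. Put $\Omega_V=\Sigma_V+(\delta/K)I_{\mathcal E}$, where $I_{\mathcal E}$ is the projector onto $\mathcal E$. Then (8) and (9) give
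$$
\operatorname{tr}P(\Omega_V-\Omega_{V'})\ge\hat\Delta_*/2,\qquad\operatorname{tr}P\Omega_V\le3\hat\Delta_* .
$$
Hence $\operatorname{tr}P\Omega_{V'}\le\frac56\operatorname{tr}P\Omega_V$, and the right side is positive. On $\mathcal E$, the matrix $\Omega_V^{-1/2}\Omega_{V'}\Omega_V^{-1/2}$ therefore has an eigenvalue at most $5/6$. All its eigenvalues are at most $1$. So each update multiplies $\det_{\mathcal E}\Omega_V$ by at most $5/6$.

The eigenvalues of $\Omega_V$ on $\mathcal E$ stay in $[\delta/K,1+\delta/K]$. There can be at most $6K\log(1+Kn)$ updates, so the stopping rule is triggered within $T$ rounds. In that round, (9) gives
$$
\|\rho_V\|_2^2\le11\delta\sqrt J,\qquad\max_{z\in\mathcal Z}\|z^\top\rho_V\|_2^2\le11\delta. \tag{10}
$$
Steps 3 and 4 also apply to the zero-call version.

**Step 5: the final bias.** The final space has $\dim V\le Td\le L$. Fix $z\in\mathcal D$, and overlay the hyperplanes of $\alpha^\star$ with those of the selected gates. By Lemma 4(1), $z^\top\rho_V$ is within $1/n$, almost everywhere, of a function that is polynomial of degree at most $D$ on each of at most $L$ convex cells.

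Every halfspace indicator is within $\sqrt h$ in $L^2$ of a sum of $j_*$ links. The first inequality of Lemma 5 gives
$$
\|z^\top\rho_V\|_1\le L\Big(\max_{\psi\in\Psi}\Big\|\int\psi\rho_V\Big\|_{\mathcal D}+\sqrt h\,\|\rho_V\|_2+\frac1n\Big).
$$
By (7), (10) and $\sqrt J\le\Gamma\ell$, this is at most $L\sqrt{\ell/n}\,(1+\sqrt{\Gamma h})$. Since $\Gamma h=(\Gamma^{p-1}/Q_0)^{1/p}$, inequality (6) proves part 3.

In the zero-call version, $m-Fm=(I-\Pi_{\rm grid})\rho_V$ and $\|F\|_{\rm HS}\le\sqrt{\dim V}+M^{p/2}$. The second inequality of Lemma 5, with (6) and (10), bounds the regret by
$$
L\sqrt{\ell/n}\,\big(M^{p/2}+\sqrt{\Gamma/M}\big).
$$
The choice of $M$ proves part 2 and completes the proof of Proposition 2. ∎

**Proof of Theorem 1.** The lower bounds are Proposition 1. Parts 1 and 2 of Proposition 2 bound $\mathfrak R_{\rm gate}$ and $\mathfrak R(0)$. For part C, we have $Q\ge2bT$, and we apply part 3 with
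$$
Q_0=\min\big\{\lfloor Q/(2bT)\rfloor,\ \lceil\Gamma^{p-1}\rceil\big\}.
$$
A learner that knows the library can simulate any number of calls, which bounds $\mathfrak R_{\rm lib}$. ∎

### A.5 Scope of the tradeoff

The results are worst-case, with no margin condition and no bound on gate slopes. The hard instances use slopes $O(\sqrt J)$ and experts that approach one another as $n$ grows. They do not contradict the local theorem of Hu and Ahn, whose constant depends on the curvature at a fixed truth.

The upper bounds use the known context law, Gaussian exposure and zero baseline. The lower bounds carry over to any larger model that contains this one. They concern black-box access, so a learner that can read the solver's constraints falls under $\mathfrak R_{\rm lib}$. We do not determine the logarithmic factors, the order for $1\le Q<C\log^2n$, or the order for $K<\lfloor p/2\rfloor+3$. Corollary 1 is a lower bound only.
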